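# PROTO-DIFFERENTIABILITY AND SECOND-ORDER OPTIMALITY UNDER STATE CONSTRAINTS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth optimal control problems with fixed initial state, free terminal state, mixed control-state constraints, and finitely many state constraints of arbitrary, possibly different, orders. The reference extremal has a continuous control and satisfies the strengthened Legendre and linear independence conditions, and its state constraints are inactive at the initial time. Nothing more is assumed about its contact sets, and strict complementarity is not required. The second-order epi-derivative of the problem is computed explicitly. Its positivity is necessary and sufficient for quadratic growth, and in that case it determines the second-order variation of the local optimal value and the first-order variation of optimal controls. For control-affine systems with pure state constraints and costs strictly convex and quadratic in the control, the multifunction giving the extremals under parametric and linear cost perturbations is proto-differentiable. Linear independence cannot be weakened to Slater's condition: for a chain of two or more integrators confined to a polyhedron with nonempty interior, least-squares tracking is proto-differentiable for all smooth data exactly when the polyhedron is simple.

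**Keywords:** Proto-differentiability, epi-derivatives, optimal control, state constraints, no-gap optimality conditions, sensitivity analysis, simple polyhedra.

## 1. Introduction

Rockafellar [**1**, Theorem 5.6] showed that the solutions of a variational inequality over a polyhedron form a proto-differentiable multifunction of the data, provided that all linear perturbations are included. No nondegeneracy is needed. In optimal control the finitely many inequalities of a polyhedron give way to inequalities $g_i(s,x(s))\ge0$ imposed at every time $s$, and one would like to know how much of this result survives.

Much depends on the *order* of a constraint, the number of times it must be differentiated before the control appears. For orders zero and one, the polyhedricity method of Mignot [**2**] and Haraux [**3**] applies; see Malanowski [**4**]. For higher orders the feasible set is curved even when the constraints are linear. Kawasaki [**5**] found the corresponding term in second-order necessary conditions, and Páles and Zeidan [**6**] developed it for control problems.

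Bonnans and Hermant [**7**], [**8**] closed the gap between necessary and sufficient conditions. They assumed that there are finitely many junction times, and that a constraint has nonzero second derivative at each isolated contact carrying multiplier mass. Their differentiability results for higher orders [**9**] also require strict complementarity. Hermant [**10**] dispensed with structural assumptions for one constraint of order two, obtaining stability estimates.

These structural assumptions are a real restriction. Robbins [**11**] showed that infinitely many isolated contacts occur in a linear-quadratic problem with a single constraint of order three. The abstract no-gap theorem of Christof and Wachsmuth [**12**] needs no such assumptions, but it involves a curvature functional whose study under state constraints they leave to further work.

This paper removes the structural assumptions for all orders at once. We retain continuity of the control, linear independence, the strengthened Legendre condition, and inactivity of the state constraints at the initial time. The curvature turns out to be a series over the isolated atoms of the multipliers. The underlying observation is that a critical direction is flat at every accumulation point of the support of a multiplier, so it can be cut off there without raising its cost. At a degenerate atom the cheapest perturbation may need a term of order $t^{3/2}$, which second-order tangent sets do not detect.

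The curvature of one constraint is found in §2. In §3 we prove the regularity needed to use it, namely that the control has one-sided derivatives at every interior time. The no-gap theorem and the sensitivity theorem follow in §4. In §5 we obtain the counterpart of Rockafellar's theorem for control-affine problems with control-quadratic costs and pure state constraints, and show that it does not extend to all polyhedra.

## 2. Curvature of a Pointwise Constraint.

Fix an integer $q\ge0$ and write $H^q=H^q(0,T)$. Let $w\in C^q[0,T]$ be nonnegative, with zero set $Z$. Let $\mu$ be a finite nonnegative measure with support $S\subset Z$. We assume the following.

- If $q=0$, then $\mu$ has a bounded density, and inequalities are understood almost everywhere.
- If $q\ge1$, then $w(0)>0$.
- If $q=3$, then $w'''$ has finite left and right derivatives at every point of $(0,T)$.

For $t>0$ and $z\in H^q$ put

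$$\Delta_t(z)=\frac1t\int z\,d\mu\ \text{ if } w+tz\ge0,\qquad \Delta_t(z)=\infty\ \text{ otherwise}.\tag{2.1}$$

This is the second-order difference quotient of the indicator of the nonnegative cone, at $w$ relative to the normal $-\mu$.

Call $\tau\in Z$ *degenerate* if $q\ge3$, $\tau<T$ and $w''(\tau)=0$. Nonnegativity then gives $w'(\tau)=w'''(\tau)=0$, so the limits $c_\pm=\lim_{\sigma\to0\pm}w(\tau+\sigma)/\sigma^4$ exist in $[0,\infty)$. Set

$$\gamma_\tau=\sup_{r_1,r_2>0}\ r_1r_2\Big(1-\frac{c_+r_1^3+c_-r_2^3}{r_1+r_2}\Big).\tag{2.2}$$

This number is finite exactly when $c_+$ and $c_-$ are both positive. It equals $1/(4c)$ when both equal $c$.

**Definition 2.1.** For $\tau\in Z$ and $z\in H^q$, let $\kappa_\tau(z)=0$ if $q\le1$. If $q\ge2$, let

$$\kappa_\tau(z)=\begin{cases}
\tfrac14\gamma_\tau\min\{z''(\tau),0\}^2&\text{if $\tau$ is degenerate and } z'(\tau)=0,\\
z'(\tau)^2/(2w''(\tau))&\text{in all other cases with }\tau<T,\\
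\max\{z'(T),0\}^2/(2w''(T))&\text{if }\tau=T,\ w'(T)=0,\\
0&\text{if }\tau=T,\ w'(T)<0.
\end{cases}$$

Here $0/0=\infty\cdot0=0$, and $c/0=\infty$ for $c>0$. The *curvature* is the sum over the atoms of $\mu$,

$$Q(z)=\sum_\tau\mu\{\tau\}\,\kappa_\tau(z),\tag{2.3}$$

if $z\ge0$ on $Z$ and $\int z\,d\mu=0$. Otherwise $Q(z)=\infty$.

**Theorem 2.2.** *Under the assumptions of this section the following hold.*

(a) *If $t_\nu\downarrow0$ and $z_\nu\to z$ weakly in $H^q$, then $\liminf\Delta_{t_\nu}(z_\nu)\ge Q(z)$.*

(b) *If $Q(z)<\infty$ and $\varepsilon>0$, there are $\hat z_t\to\hat z$ in $W^{q,\infty}$ with*

$$\|\hat z-z\|_{H^q}\le\varepsilon,\qquad \limsup_{t\downarrow0}\Delta_t(\hat z_t)\le Q(z)+\varepsilon.$$

*In particular $\Delta_t$ converges to $Q$ in the sense of Mosco.*

**Proof.** (a) We may suppose that $\Delta_{t_\nu}(z_\nu)$ is bounded. Then $z_\nu\ge0$ on $Z$ and $\int z_\nu\,d\mu\to0$, so $z\ge0$ on $Z$ and $\int z\,d\mu=0$. This settles $q\le1$.

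For $q\ge2$ we have $z_\nu\to z$ in $C^{q-1}$. By Fatou's lemma it suffices to show, for each atom $\tau$, that the nonnegative number $k=\liminf z_\nu(\tau)/t_\nu$ is at least $\kappa_\tau(z)$.

If $w'(\tau)=0$, evaluation of $w+t_\nu z_\nu\ge0$ at $\tau+t_\nu\sigma$ gives

$$k+z'(\tau)\sigma+\tfrac12w''(\tau)\sigma^2\ge0$$

for all real $\sigma$, or for all $\sigma\le0$ if $\tau=T$. This covers the second and third cases of Definition 2.1, and the fourth is trivial.

In the first case, evaluate at $\tau+t_\nu^{1/2}r_1$ and $\tau-t_\nu^{1/2}r_2$, and average with weights proportional to $r_2$ and $r_1$. The terms in $z_\nu'(\tau)$ cancel, leaving

$$k+\tfrac12z''(\tau)r_1r_2+r_1r_2\,\frac{c_+r_1^3+c_-r_2^3}{r_1+r_2}\ge0.\tag{2.4}$$

If $z''(\tau)<0$, rescaling $r_1,r_2$ by $(-z''(\tau)/2)^{1/2}$ yields $k\ge\kappa_\tau(z)$.

(b) For $q=0$, take $\hat z_t=\hat z=\min\{M,\max\{z,-Mw\}\}$ with $M$ large. Now let $q\ge1$, so that $z=0$ on $S$. We modify $z$ in three steps. Each is arbitrarily small in $H^q$, and none increases $Q$.

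*Step 1.* Let $S'$ be the set of accumulation points of $S$. By Rolle's theorem $z^{(j)}=0$ on $S'$ for $j<q$, and therefore $z^{(q)}=0$ almost everywhere on $S'$. Let $N$ be the $3\delta$-neighborhood of $S'$. Up to a null set, $N\setminus S'$ is a disjoint union of intervals of length at most $3\delta$, each with an endpoint in $S'$. Integration from these endpoints gives

$$\|z^{(j)}\|_{L^2(N)}\le(3\delta)^{q-j}\|z^{(q)}\|_{L^2(N\setminus S')}=o(\delta^{q-j}),\qquad 0\le j\le q.\tag{2.5}$$

Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ near $S'$ and to $1$ off $N$, with $\chi^{(j)}=O(\delta^{-j})$. By (2.5), $\chi z\to z$ in $H^q$ as $\delta\downarrow0$. (This is the one-dimensional case of spectral synthesis; cf. [**13**].)

At an atom we have $(\chi z)'=\chi z'$. At a degenerate atom $z'=0$, so also $(\chi z)''=\chi z''$. Thus $Q(\chi z)\le Q(z)$. We may therefore suppose that $\Sigma=S\cap\operatorname{supp}z$ is a finite set of isolated points of $S$.

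*Step 2.* Let $\Theta$ consist of those $\tau\in\Sigma$ for which either

(i) $q\ge2$ and $(w'(\tau),w''(\tau))\ne(0,0)$, or

(ii) $\tau$ is degenerate and $c_+,c_->0$.

These points are isolated in $Z$. At $\tau\in\Sigma\setminus\Theta$ with $\tau<T$, finiteness of $\kappa_\tau(z)$ gives $z'(\tau)=0$ if $q\ge2$, and $z''(\tau)\ge0$ if $q\ge3$. If $T\in\Sigma\setminus\Theta$ and $q\ge2$, it gives $z'(T)\le0$.

Near each $\tau\in\Sigma\setminus\Theta$, add to $z$ a small positive multiple of $(s-\tau)^2$, or of $T-s$ if $\tau=T$, localized by a nonnegative cutoff. The Taylor polynomial $P_\tau$ of $z$ at $\tau$, of degree $q-1$, is then nonnegative near $\tau$ in $[0,T]$.

Next, near every $\tau\in\Sigma$, replace $z$ by $\chi z+(1-\chi)P_\tau$, where $\chi$ is a cutoff for $\{\tau\}$ as in Step 1. The change is small, by (2.5) applied to $z-P_\tau$. It preserves both the Taylor polynomial and the sign on $Z$. Now $z$ is smooth near $S$ and nonnegative near $S\setminus\Theta$.

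*Step 3.* Take a smooth $\tilde z>z$ close to $z$ in $H^q$ and put $\hat z=(1-\rho)z+\rho\tilde z$. Here $\rho$ is a fixed smooth function with values in $[0,1]$, vanishing near $S$ and equal to $1$ off a sufficiently small neighborhood of $S$. Then $\hat z$ is smooth, agrees with $z$ near $S$, and is nonnegative on a neighborhood of the compact set $Z\setminus\Theta$.

It remains to construct $\hat z_t$. Write $\kappa_\tau=\kappa_\tau(\hat z)$. In case (i) put $m_\tau=0$. In case (ii) let

$$h(\sigma)=\tfrac12\hat z''(\tau)\sigma^2+c_\pm\sigma^4,\tag{2.6}$$

the sign being that of $\sigma$. The computation in (2.4) shows that the convex envelope of $h$, which is finite, has the value $-\kappa_\tau$ at $0$. Hence there is $m_\tau$ with $h(\sigma)+m_\tau\sigma+\kappa_\tau\ge0$ for all $\sigma$.

Choose smooth $\rho_\tau$ equal to $1$ near $\tau$, with support meeting $Z$ only at $\tau$. For $\delta>0$ put

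$$\hat z_t(s)=\hat z(s)+\sum_{\tau\in\Theta}\rho_\tau(s)\big[t(\kappa_\tau+\delta)+t^{1/2}m_\tau(s-\tau)\big].\tag{2.7}$$

Then $t^{-1}\int\hat z_t\,d\mu\le Q(z)+\delta\mu[0,T]$. We must check that $w+t\hat z_t\ge0$ for small $t$, and only a fixed neighborhood of each $\tau\in\Theta$ is in question.

If $\tau=T$ and $w'(T)<0$, this is clear. Otherwise let $\delta'>0$. On a neighborhood of $\tau$ independent of $t$, and for small $t$, the function $t^{-2}(w+t\hat z_t)$ is at least

$$\begin{aligned}
&(\tfrac12w''(\tau)-\delta')\sigma^2+\hat z'(\tau)\sigma+\kappa_\tau+\delta&&\text{at } s=\tau+t\sigma\text{ in case (i)},\\
&h(\sigma)-\delta'(\sigma^2+\sigma^4)+m_\tau\sigma+\kappa_\tau+\delta&&\text{at } s=\tau+t^{1/2}\sigma\text{ in case (ii)}.
\end{aligned}$$

For small $\delta'$ both expressions are nonnegative for all admissible $\sigma$. This proves (b). Mosco convergence follows from (a), (b) and diagonalization. □

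## 3. Extremals and their Regularity.

For a parameter $a\in\mathbb R^d$, problem $(P(a))$ is to minimize

$$J(a,u)=\int_0^T\ell(a,s,x,u)\,ds+\phi(a,x(T))$$

over vector-valued controls $u\in L^\infty$, subject to

$$\dot x=f(a,s,x,u),\qquad x(0)=x_0,\qquad g_i(a,s,x,u)\ge0\quad(i=1,\dots,m).\tag{3.1}$$

All data are of class $C^\infty$. Each constraint has an *order* $q_i\ge0$: the functions

$$g_i^0=g_i,\qquad g_i^{j+1}=\partial_sg_i^j+\nabla_xg_i^j\cdot f$$

are such that $g_i^j$ is independent of $u$ for $j<q_i$. Order zero corresponds to a mixed or control constraint, and positive order to a pure state constraint.

Let $Y_i(a,u)$ be the function $s\mapsto g_i(a,s,x(s),u(s))$. For $j\le q_i$, its $j$th derivative is $g_i^j$ evaluated along the trajectory. Put $\mathcal Y_p=\prod_iW^{q_i,p}$. Then $J$ and $Y$ are smooth on the open subset of $\mathbb R^d\times L^\infty$ where the trajectory exists, $Y$ taking values in $\mathcal Y_\infty$.

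A feasible control is an *extremal* if there are finite nonnegative measures $\mu_i$, carried by $\{Y_i=0\}$, for which

$$L=J-\sum_i\int Y_i\,d\mu_i$$

is stationary in $u$. When $q_i=0$ we require $d\mu_i=\lambda_i\,ds$ with $\lambda_i\in L^\infty$. In terms of $H=\ell+\psi\cdot f-\sum_{q_i=0}\lambda_ig_i$, stationarity reads

$$\nabla_uH=0\ \text{a.e.},\qquad d\psi=-\nabla_xH\,ds+\sum_{q_i\ge1}\nabla_xg_i\,d\mu_i,\qquad \psi(T+)=\nabla_x\phi.\tag{3.2}$$

Fix an extremal $\bar u$ of $(P(0))$, with state $\bar x$ and multipliers $\mu_i$. Write $w=Y(0,\bar u)$, $Z_i=\{w_i=0\}$, and $b_i(s)=\nabla_ug_i^{q_i}$ along the extremal. The hypotheses in §§3–4 are these:

**(A1)** $w_i(0)>0$ whenever $q_i\ge1$, and for each $s$ the vectors $b_i(s)$ with $s\in Z_i$ are linearly independent.

**(A2)** $\bar u$ is continuous on $[0,T]$, and $\nabla^2_{uu}H\ge\alpha I$ almost everywhere along the extremal, for some $\alpha>0$.

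Thus $w_i\in C^{q_i}$. To apply §2 when $q_i=3$ we need more.

**Proposition 3.1.** *Under* (A1) *and* (A2), *the control $\bar u$ has finite left and right derivatives at every $\tau\in(0,T)$.*

The Lipschitz continuity obtained along the way goes back to Hager [**14**] and, for arbitrary orders, Bonnans [**15**]. The last part of the proof adapts the monotonicity formula of Weiss [**16**].

**Proof.** Put $\eta_i(s)=\mu_i[0,s]$ and $\tilde\psi=\psi-\sum_{q_i\ge1}\eta_i\nabla_xg_i$. By (3.2), the function $\theta(s)=(s,\bar x(s),\tilde\psi(s))$ is Lipschitz. Up to terms independent of $u$, the Hamiltonian equals

$$\tilde H=\ell+\tilde\psi\cdot f+\sum_{q_i=1}\eta_ig_i^1-\sum_{q_i=0}\lambda_ig_i.$$

Let $I_0$ and $I_1$ index the constraints of orders $0$ and $1$ that are active at $\tau$. Write $\lambda=(\lambda_i)_{I_0}$, $\eta=(\eta_i)_{I_1}$ and $y=(w_i)_{I_1}$. We work near $\tau$, where the other multipliers in $\tilde H$ are constant.

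The equation $\nabla_u\tilde H=0$ is linear in $(\lambda,\eta)$, with continuous independent coefficient vectors. Hence $\lambda$ and $\eta$ are continuous. It follows that $\dot\theta$ has one-sided limits at $\tau$, and that $R=\nabla^2_{uu}\tilde H$ is continuous and positive definite.

*Lipschitz continuity.* The pair $(\bar u(s),\lambda(s))$ is a Kuhn–Tucker pair for a finite-dimensional program with constraints $g_i\ge0$, $i\in I_0$, depending smoothly on $(\theta,\eta)$. By Robinson's theorem [**17**], a Kuhn–Tucker pair with independent active gradients and positive definite Hessian of the Lagrangian is locally a single-valued Lipschitz function of the parameters. So $\bar u$ and $\lambda$ have bounded variation. The chain rule gives, in the sense of measures,

$$R\,d\bar u+\sum_{I_1}b_i\,d\eta_i-\sum_{I_0}b_i\,d\lambda_i=O(1)\,ds.$$

It also shows that $dw_i$ for $i\in I_0$, and $d\dot w_i$ for $i\in I_1$, equal $b_i\cdot d\bar u+O(1)\,ds$.

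By the coarea formula, the variation of a continuous function of bounded variation gives no mass to a level set. Since $\dot w_i=0$ on $Z_i$ for $i\in I_1$, we get $b_i\cdot d\bar u=O(1)\,ds$ on $Z_i$ for all $i\in I_0\cup I_1$. Off $Z_i$, the measure $d\lambda_i$ or $d\eta_i$ vanishes. On each Borel set where the active indices are fixed, these relations form a linear system with boundedly invertible matrix. Thus $\bar u$, $\lambda$, $\eta$ and $\dot y$ are Lipschitz near $\tau$.

*Reduction to a quadratic program.* Let $r=s-\tau>0$, and let $\delta u,\delta\lambda,\delta\eta=O(r)$ be the increments from $\tau$. With $R$ and $b_i$ now evaluated at $\tau$, and suitable constants $\beta,\beta_i$, Taylor's formula gives

$$R\,\delta u+r\beta+\sum_{I_1}b_i\,\delta\eta_i-\sum_{I_0}b_i\,\delta\lambda_i=o(r).$$

Moreover $b_i\cdot\delta u+r\beta_i$ equals $w_i+o(r)$ for $i\in I_0$, and $\dot y_i+o(r)$ for $i\in I_1$.

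Let $\mathcal F(r,p)$ be the minimum of $\frac12v\cdot Rv+r\beta\cdot v$ subject to

$$b_i\cdot v+r\beta_i\ \begin{cases}=p_i,&i\in I_1,\\ =0,&i\in I_0,\ \lambda_i(\tau)>0,\\ \ge0,&i\in I_0,\ \lambda_i(\tau)=0.\end{cases}\tag{3.3}$$

The solution and multipliers of this strictly convex program, whose constraints are independent, are Lipschitz in its linear term and right-hand sides. The function $\mathcal F$ is $C^1$, positively homogeneous of degree two, and strongly convex in $p$. The increments satisfy the Kuhn–Tucker conditions for $p=\dot y$, with data perturbed by $o(r)$. Consequently $\delta u$ is within $o(r)$ of the solution, and

$$\pi:=\nabla_p\mathcal F(r,\dot y)=-\delta\eta+o(r).\tag{3.4}$$

It therefore suffices to prove that $V=\dot y/r$ converges as $r\downarrow0$.

*Convergence.* Put $P=y/r^2$ and $F=\mathcal F(1,\cdot)$. Let primes denote derivatives in $\sigma=\log r$. Both $P$ and $V$ are bounded and Lipschitz in $\sigma$, and $P'=V-2P$.

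The function $M=r\dot y-2y$ satisfies $\dot M=O(r)$ and $\dot\eta\cdot M=0$ almost everywhere. Along $(r,\dot y)$, Euler's identity gives $\frac d{dr}(r\mathcal F)=3\mathcal F+\pi\cdot\dot M$. Using (3.4) and integrating by parts, we obtain

$$r\mathcal F-3\int_0^r\mathcal F=\pi\cdot M+o(r^3).\tag{3.5}$$

Hence the bounded function $\mathcal E=r^{-3}\int_0^r\mathcal F-\frac12F(2P)$ satisfies, for some $c>0$,

$$\mathcal E'=[\nabla F(V)-\nabla F(2P)]\cdot(V-2P)+o(1)\ge c|P'|^2-o(1).\tag{3.6}$$

Let $\mathcal P$ be the set of $p\ge0$ such that $\partial_iF(2p)=0$ whenever $p_i>0$. By strict convexity it has at most one element with each support, so it is finite.

Consider unit intervals in $\sigma$, tending to $-\infty$, on which $\int|P'|^2\to0$. Along a subsequence, $(P,V)$ tends uniformly on them to some $(p,2p)$, and $\delta\eta/r\to-\nabla F(2p)$ by (3.4). If $p_i>0$, then $\delta\eta_i$ is constant on each interval while $r$ changes by a fixed factor. This forces $\partial_iF(2p)=0$. Thus $p\in\mathcal P$, and (3.5) shows that $\mathcal E\to-F(2p)/6$ on these intervals.

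Suppose $\mathcal E$ has no limit as $\sigma\to-\infty$. Strictly between its lower and upper limits, choose an interval $[e_1,e_2]$ with $e_1<e_2$ that avoids the values $-F(2p)/6$, $p\in\mathcal P$. There are intervals in $\sigma$, tending to $-\infty$, on which $\mathcal E$ falls from $e_2$ to $e_1$ and stays between them. By (3.6), their lengths tend to infinity and the means of $|P'|^2$ over them tend to zero. They then contain unit intervals of the kind just considered, a contradiction.

So $\mathcal E$ converges, and (3.6) gives $\int_\sigma^{\sigma+1}|P'|^2\to0$. The cluster set of $V$ is therefore contained in $2\mathcal P$. Being connected and finite, it is a single point.

The left derivative is obtained by reversing time, with $(b_i,\eta_i)$ replaced by $(-b_i,-\eta_i)$ for $i\in I_1$. □

Next we straighten the constraints. Write the derivative of $Y$ at $(0,\bar u)$ as $(\omega,v)\mapsto A_0\omega+Av$. It is computed from the linearized equation

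$$\dot\xi=f_a\omega+f_x\xi+f_uv,\qquad \xi(0)=0.\tag{3.7}$$

For $\omega=0$ one has $(Av)_i^{(j)}=\nabla_xg_i^j\cdot\xi$ when $j<q_i$, and

$$(Av)_i^{(q_i)}=\nabla_xg_i^{q_i}\cdot\xi+b_i\cdot v.\tag{3.8}$$

Thus $A$ extends to a bounded operator from $L^2$ to $\mathcal Y_2$. Given sets $O_i$, an equality *on $O$* will mean equality of the $i$th components on $O_i$ for every $i$. The first assertion below is a form of the surjectivity lemma in [**8**].

**Proposition 3.2.** *Under* (A1) *and* (A2) *there are neighborhoods $O_i$ of $Z_i$ and a linear operator $E$, bounded from $\mathcal Y_p$ to $L^p$ for $p=2,\infty$, such that $AEy=y$ on $O$. The mapping*

$$\Psi(a,u)=u-\bar u+E\big(Y(a,u)-w-A(u-\bar u)\big)$$

*has a smooth local inverse $u=U(a,n)$ in $L^\infty$, whose derivative at $(0,0)$ is $(\omega,n)\mapsto n-EA_0\omega$, and*

$$Y(a,U(a,n))=w+An\quad\text{on }O.\tag{3.9}$$

*For small $(a,n)$, the control $U(a,n)$ is feasible for $(P(a))$ if and only if $w+An\ge0$.*

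**Proof.** By compactness there is $\delta>0$ such that, for each $s$, the vectors $b_i(s)$ with $\operatorname{dist}(s,Z_i)\le2\delta$ are independent. We may also require $\operatorname{dist}(0,Z_i)>2\delta$ when $q_i\ge1$. Let $O_i$ and $O_i'$ be the open neighborhoods of $Z_i$ in $[0,T]$ of radii $\delta$ and $2\delta$. Each $O_i'$ has finitely many components.

Let $y\in\mathcal Y_p$. If $q_i=0$, we require $(Av)_i=y_i$ on $O_i'$. If $q_i\ge1$, then on a component of $O_i'$ with left endpoint $s_0$ we require

$$(Av)_i=\rho y_i+(1-\rho)P.$$

Here $\rho$ is smooth, vanishes near $s_0$ and equals $1$ beyond $s_0+\delta$. The polynomial $P$ is the Taylor polynomial of $(Av)_i$ at $s_0$ of degree $q_i-1$, which is a linear function of $\xi(s_0)$.

It suffices to match derivatives of order $q_i$. By (3.8) this is a system of independent linear equations for $v(s)$, and we take its solution of least norm. Substitution in (3.7), with $\omega=0$, gives a linear equation with bounded coefficients, which is solved forward in time. This defines $v=Ey$ with the stated bounds.

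We have $D_u\Psi(0,\bar u)=I$, and $w+A\Psi(a,u)=Y(a,u)$ on $O$. The implicit function theorem gives $U$ and (3.9). The last assertion holds because $w_i$ has a positive lower bound off $O_i$. □

## 4. Optimality Conditions and Sensitivity.

By Proposition 3.1, each triple $(q_i,w_i,\mu_i)$ meets the assumptions of §2. Let $\Delta_t$ and $Q$ now denote the sums over $i$ of the corresponding functionals. For $v\in L^2$ and $\xi$ as in (3.7), put

$$\mathcal L(\omega,v)=\frac12\Big\{\int_0^T\nabla^2H\,(\omega,\xi,v)^2\,ds+\nabla^2\phi\,(\omega,\xi(T))^2-\sum_{q_i\ge1}\int\nabla^2g_i\,(\omega,\xi)^2\,d\mu_i\Big\},$$

the Hessians being taken in $(a,x,u)$ along the extremal. Define

$$\varphi(\omega,v)=\mathcal L(\omega,v)+Q(A_0\omega+Av).\tag{4.1}$$

Let $L_a=\nabla_aL(0,\bar u)$. The difference quotients of the problem are

$$\varphi_t(\omega,v)=t^{-2}\big[J(t\omega,\bar u+tv)-J(0,\bar u)-tL_a\cdot\omega\big],$$

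with the value $\infty$ when $\bar u+tv$ is not feasible for $(P(t\omega))$. The next result identifies $\varphi$ as their epi-limit.

**Proposition 4.1.** *Under* (A1) *and* (A2) *there is $\varepsilon_0>0$ for which the following hold.*

(a) *If $t_\nu\downarrow0$, $\omega_\nu\to\omega$, $v_\nu\to v$ weakly in $L^2$, and $t_\nu\|v_\nu\|_\infty\le\varepsilon_0$, then*

$$\liminf\big[\varphi_{t_\nu}(\omega_\nu,v_\nu)-\tfrac\alpha4\|v_\nu-v\|_2^2\big]\ge\varphi(\omega,v).$$

(b) *If $\varphi(\omega,v)<\infty$ and $\omega_t\to\omega$, there are $v_t\to v$ in $L^2$ with $t\|v_t\|_\infty\to0$ and $\limsup\varphi_t(\omega_t,v_t)\le\varphi(\omega,v)$.*

**Proof.** Write $Y(t\omega,\bar u+tv)=w+tz_t$, and let $\bar x+t\xi_t$ be the state. Then

$$\varphi_t(\omega,v)=t^{-2}\big[L(t\omega,\bar u+tv)-L(0,\bar u)-tL_a\cdot\omega\big]+\Delta_t(z_t).\tag{4.2}$$

With the costate and multipliers of $\bar u$ held fixed,

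$$L=\int_0^T(H-\psi\cdot\dot x)\,ds+\phi-\sum_{q_i\ge1}\int g_i\,d\mu_i.$$

Expand this by Taylor's formula with integral remainder. The terms linear in $(\xi_t,v)$ cancel by (3.2). The first term in (4.2) is therefore given by the formula for $\mathcal L$, with $\xi_t$ in place of $\xi$ and with Hessians averaged along segments. Choose $\varepsilon_0$ so that, for $|t\omega|$ and $t\|v\|_\infty$ at most $\varepsilon_0$, the trajectories exist, remain bounded, and make the averaged $\nabla^2_{uu}H$ at least $(\alpha/2)I$.

(a) The quotients $\xi_\nu$ solve (3.7) with data $(\omega_\nu,v_\nu)$ and bounded averaged coefficients, so they are bounded in $H^1$. All averaged coefficients and Hessians then converge boundedly and in measure to their values along the extremal. Those not involving $u$ converge uniformly. Multiplication by such functions converges strongly on each fixed element of $L^2$.

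It follows that $\xi_\nu\to\xi$ uniformly and $z_\nu\to A_0\omega+Av$ weakly in $\mathcal Y_2$. Every term of the expansion converges, except possibly the one quadratic in $v_\nu$. If $R_\nu$ denotes the averaged $\nabla^2_{uu}H$, then

$$\int v_\nu\cdot R_\nu v_\nu=\int v\cdot\nabla^2_{uu}H\,v+\int(v_\nu-v)\cdot R_\nu(v_\nu-v)+o(1).$$

Theorem 2.2(a) now gives the assertion. We also see that the first term in (4.2) tends to $\mathcal L(\omega,v)$ when the convergence is strong.

(b) Choose $v'\in L^\infty$ close to $v$ in $L^2$. Apply Theorem 2.2(b) to the components of $z=A_0\omega+Av$, obtaining $\hat z_t\to\hat z$ in $\mathcal Y_\infty$. Put

$$n_t=v'+E(\hat z_t-Av'),\qquad u_t=U(t\omega_t,tn_t).$$

Then $Y(t\omega_t,u_t)=w+t\hat z_t$ on $O$. So $u_t$ is feasible for small $t$, and the last term in (4.2) equals $\Delta_t(\hat z_t)$. Moreover

$$(u_t-\bar u)/t\to v'+E(\hat z-A_0\omega-Av')\quad\text{in }L^\infty.$$

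This limit can be made arbitrarily close to $v$ in $L^2$. Since $\mathcal L$ is continuous, diagonalization completes the proof. □

The passage from such estimates to optimality and sensitivity follows a familiar pattern; cf. [**12**], [**18**]. We say that *quadratic growth* holds if there are $c,\varepsilon>0$ such that

$$J(0,u)\ge J(0,\bar u)+c\|u-\bar u\|_2^2$$

for all feasible $u$ with $\|u-\bar u\|_\infty\le\varepsilon$.

**Theorem 4.2.** *Let $\bar u$ be an extremal satisfying* (A1) *and* (A2). *If $\bar u$ is a local minimizer in $L^\infty$, then $\varphi(0,v)\ge0$ for all $v\in L^2$. Quadratic growth holds if and only if*

$$\varphi(0,v)>0\quad\text{for all nonzero }v\in L^2.\tag{4.3}$$

**Proof.** Both necessity statements follow from Proposition 4.1(b). For sufficiency we prove more: (4.3) gives $c,C,\varepsilon>0$ such that

$$J(a,u)\ge J(0,\bar u)+L_a\cdot a+c\|u-\bar u\|_2^2-C|a|^2\tag{4.4}$$

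whenever $u$ is feasible for $(P(a))$, $|a|\le\varepsilon$ and $\|u-\bar u\|_\infty\le\varepsilon$.

Suppose that $(a_\nu,u_\nu)$ violates this with $c=\varepsilon=1/\nu$ and $C=\nu$. Write $(a_\nu,u_\nu-\bar u)=t_\nu(\omega_\nu,v_\nu)$ with $|\omega_\nu|+\|v_\nu\|_2=1$, and pass to a weak limit $(\omega,v)$. Then

$$\varphi_{t_\nu}(\omega_\nu,v_\nu)<1/\nu-\nu|\omega_\nu|^2.$$

Since $\varphi>-\infty$, Proposition 4.1(a) forces $\omega=0$, and then

$$\varphi(0,v)+\tfrac\alpha4\limsup\|v_\nu-v\|_2^2\le0.$$

By (4.3) we get $v=0$ and $v_\nu\to0$ strongly. This contradicts the normalization. □

**Theorem 4.3.** *Assume* (A1), (A2) *and* (4.3). *Fix a sufficiently small $\varepsilon>0$, and let $\mathcal V(a)$ be the infimum in $(P(a))$ over $\|u-\bar u\|_\infty\le\varepsilon$. Let $\omega_t\to\omega$ as $t\downarrow0$. Then $\varphi(\omega,\cdot)$ attains a finite minimum, and*

$$\mathcal V(t\omega_t)=\mathcal V(0)+tL_a\cdot\omega_t+t^2\min_v\varphi(\omega,v)+o(t^2).\tag{4.5}$$

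*Suppose $u_t$ is feasible, lies in this ball, and has cost $\mathcal V(t\omega_t)+o(t^2)$. Then every sequence $t_\nu\downarrow0$ has a subsequence along which $(u_t-\bar u)/t$ converges strongly in $L^2$ to a minimizer of $\varphi(\omega,\cdot)$. Conversely, every minimizer is the limit of these quotients for some such family.*

*In particular, the quotients converge if the minimizer is unique. This is so for all $\omega$ if $\mathcal L(0,v)>0$ for every $v\ne0$ such that $(Av)_i=0$ $\mu_i$-almost everywhere for all $i$.*

**Proof.** The choice $v=-EA_0\omega$ makes $A_0\omega+Av$ vanish on $O$, so $\inf\varphi(\omega,\cdot)<\infty$. By (4.4), $\mathcal V(0)=J(0,\bar u)$. Put $v_t=(u_t-\bar u)/t$. Comparison with the controls in Proposition 4.1(b) gives

$$\limsup\varphi_t(\omega_t,v_t)\le\inf\varphi(\omega,\cdot).$$

Hence $v_t$ is bounded in $L^2$, by (4.4). If $v_{t_\nu}\to v$ weakly, Proposition 4.1(a) yields

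$$\varphi(\omega,v)+\tfrac\alpha4\limsup\|v_{t_\nu}-v\|_2^2\le\inf\varphi(\omega,\cdot).$$

So $v$ is a minimizer, the convergence is strong, and (4.5) follows. The converse is Proposition 4.1(b).

Finally, $Q$ is convex, being a Mosco limit of convex functions. The last hypothesis therefore makes $\varphi(\omega,\cdot)$ strictly convex on its domain. □

**Example 4.4.** The asymmetry allowed in (2.2) occurs with polynomial data. On $[-1,1]$, minimize $\frac12\int|u-\zeta|^2$ subject to

$$y_1'''=u_1,\qquad y_2''=u_1+u_2,\qquad y_1,y_2\ge0,$$

where $\zeta=(24s,\,2-24s)$. Put $s_-=\max\{-s,0\}$ and

$$w_1=s^4-\tfrac1{24}s_-^4-\tfrac1{120}s_-^5,\qquad w_2=s^2+\tfrac13s_-^3+\tfrac1{24}s_-^4.$$

For its own initial data, $w$ is an extremal trajectory with $\mu_1=\mu_2=\delta_0$. For the first constraint, $c_+=1$ and $c_-=23/24$.

Let $z(0)=z'(0)=0$ and $z''(0)<0$. Suppose $w_1+tz_t\ge0$ with $z_t=z+O(t)$ in $C^1$, as on a parabolic arc. Evaluation at $t^{1/2}\sigma$ gives $\liminf z_t(0)/t\ge-\min h$, with $h$ formed from $z$ as in (2.6). But $h$ has a unique minimizer, and it is not $0$, so $-\min h>\kappa_0(z)$. Parabolic arcs thus overestimate the curvature, and the term $t^{1/2}m_\tau$ in (2.7) cannot be omitted.

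## 5. Proto-differentiability and Polyhedral Constraints.

A multifunction $G$ between Hilbert spaces is *proto-differentiable* at a point $p$ of its graph if the inner and outer limits of $t^{-1}(\operatorname{gph}G-p)$ as $t\downarrow0$ coincide in the norm topology. The common limit is the graph of the proto-derivative $G'$.

Suppose now that $f$ is affine in $u$, that $\ell$ is quadratic in $u$ with $\nabla^2_{uu}\ell$ positive definite, and that all $q_i\ge1$. Controls may then be taken in $L^2$. The state, as an element of $H^1$, depends smoothly on $(a,u)\in\mathbb R^d\times L^2$. So do $J$ and $Y$, the latter with values in $\mathcal Y_2$.

For $\zeta\in L^2$, let $G(a,\zeta)$ be the set of extremals in $L^2$ of $(P(a))$ with the cost replaced by $J(a,u)-\langle\zeta,u\rangle$.

**Theorem 5.1.** *In this setting, $G$ is proto-differentiable at $(0,0)$ relative to every $\bar u\in G(0,0)$ satisfying* (A1), *and*

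$$G'(\omega,\zeta)=\big\{v\in L^2\ \big|\ \zeta-\nabla_v\mathcal L(\omega,v)\in\partial_v[Q(A_0\omega+Av)]\big\}.\tag{5.1}$$

*The extremal need not be a local minimizer or be isolated.*

**Proof.** We first verify (A2). By (3.2), $\bar u$ has bounded variation, and its jump at an interior time $s$ satisfies

$$\nabla^2_{uu}\ell\,[\bar u]=-\sum_{q_i=1}\mu_i\{s\}\,b_i.$$

If $q_i=1$ and $w_i(s)=0$, then $b_i\cdot[\bar u]=[\dot w_i]\ge0$. Taking the scalar product with $[\bar u]$ shows that $[\bar u]=0$. Since $\nabla^2_{uu}H=\nabla^2_{uu}\ell$, (A2) holds.

Proposition 3.2 is now valid in $L^2$ as well, with the same proof, because $\mathcal Y_2$ embeds in the continuous functions. Put $C=\{n\in L^2\mid w+An\ge0\}$, and let $A^*\mu\in L^2$ represent $n\mapsto\sum_i\int(An)_i\,d\mu_i$.

The functions $\Delta_t\circ A$ converge to $Q\circ A$ in the sense of Mosco. Indeed, the lower estimate is Theorem 2.2(a), and a recovery family $z_t\to An$ lifts to $n_t=n+E(z_t-An)$. Attouch's theorem [**19**, Theorem 3.66] says that Mosco convergence of proper lower semicontinuous convex functions on a Hilbert space implies graphical convergence of their subdifferentials. (This route to proto-derivatives is that of Do [**20**].) Since

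$$\partial(\Delta_t\circ A)(n)=t^{-1}\big[N_C(tn)+A^*\mu\big],$$

the normal cone mapping $N_C$ is proto-differentiable at $0$ relative to $-A^*\mu$, with derivative $\partial(Q\circ A)$.

A small multiple of $E(1,\dots,1)$ satisfies the inequalities of $C$ strictly. Hence $N_C(n)$ consists of the vectors $-A^*\mu'$, with $\mu_i'\ge0$ carried by $\{w_i+(An)_i=0\}$. For small $n$ these sets lie in $O_i$. By (3.9), the graph of $G$ near $(0,0,\bar u)$ is therefore described by

$$u=U(a,n),\qquad \zeta=\nabla_uJ(a,u)+D_u\Psi(a,u)^*(k-A^*\mu),\qquad k-A^*\mu\in N_C(n).$$

Again by (3.9), the middle equation can be written as $\zeta=\nabla_uL(a,u)+D_u\Psi(a,u)^*k$.

The map $(a,n,k)\mapsto(a,\zeta,u)$ so defined is a local diffeomorphism at the origin. Its derivative there is

$$(\omega,n,k)\mapsto(\omega,\ \nabla_v\mathcal L(\omega,v)+k,\ v),\qquad v=n-EA_0\omega.$$

A local diffeomorphism transforms both the inner and the outer limit by its derivative. Since $An=A_0\omega+Av$ on $O$, we have $Q(An)=Q(A_0\omega+Av)$, and (5.1) follows. □

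In [**1**, Theorem 5.6] the polyhedron is arbitrary, whereas Theorem 5.1 assumes linear independence. We close by showing that this difference is essential.

Let $D$ be a convex polyhedron with nonempty interior, described without redundancy by inequalities with inner normals $e_j$. It is *simple* if the normals active at each point are linearly independent. Consider the problem

$$\text{minimize }\ \tfrac12\int_0^T|u-\zeta|^2\,ds\quad\text{subject to}\quad y^{(q)}=u,\quad y(s)\in D,\tag{5.2}$$

where $y(0),\dots,y^{(q-1)}(0)$ are prescribed and $y(0)\in\operatorname{int}D$. Slater's condition holds. The optimal control $\Pi(\zeta)$ is the projection of $\zeta$ on a closed convex subset of $L^2$, so $\Pi$ is nonexpansive.

**Theorem 5.2.** *Let $q\ge2$. If $D$ is simple, then for all such initial data $\Pi$ is proto-differentiable, and directionally differentiable in norm, at every $\zeta$ of class $C^\infty$.*

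*If $D$ is not simple, there are initial data and $C^\infty$ functions $\zeta,h$ such that $[\Pi(\zeta+th)-\Pi(\zeta)]/t$ has no weak limit as $t\downarrow0$, and $\Pi$ is not proto-differentiable at $\zeta$.*

**Proof.** If $D$ is simple, (A1) holds and Theorem 5.1 applies. The proto-derivative is $(I+\partial(Q\circ A))^{-1}$, which is single-valued and everywhere defined. For each $h$, the quotients in suitable directions $h_t\to h$ converge to its value at $h$. By nonexpansiveness, $h_t$ can be replaced by $h$.

Now suppose the normals active at some point of $D$ are dependent. Take this point as the origin, and let $K$ be the tangent cone there. A minimal dependent set of active normals gives a relation

$$\sum_{i\in I}\theta_ie_i=\sum_{j\in I'}\theta_je_j\tag{5.3}$$

with disjoint index sets and positive coefficients. Neither set is empty, because $K$ has interior points. Also $I'$ is not a singleton, because no inequality is redundant. By minimality there is then a vector $p$ with $e_i\cdot p=0$ for all $i\in I$, and $e_j\cdot p\ne0$ for some $j\in I'$.

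Choose $d_0\in\operatorname{int}K$ and, for $i\in I$, points $d_i\in K$ at which only the $i$th inequality is active. Take them inside an open ball about the origin in which $K$ and $D$ agree.

*The data.* By an affine change of time we may work on $[-1,1]$. Choose nonnegative smooth functions $\beta_i$, $i\in I$, with integral $1$ and disjoint supports in $(1,2)$, each support an interval. Choose a smooth curve $W_0$ on $[1,2]$, in the convex hull of $d_0$ and the $d_i$, equal to $d_0$ near the endpoints and to $d_i$ on $\operatorname{supp}\beta_i$.

Put $s_1=1/4$ and $s_{k+1}=s_k^{q+1}$. Let $W(s)=W_0(s/s_k)$ on $[s_k,2s_k]$, and $W=d_0$ elsewhere. Define

$$w(s)=e^{-1/|s|}\,W(s),\qquad d\mu_i=\sum_ke^{-1/(4s_k)}\beta_i(s/s_k)\,ds,$$

$$\zeta(s)=w^{(q)}(s)-\sum_{i\in I}e_i\int_s^1\frac{(r-s)^{q-1}}{(q-1)!}\,d\mu_i(r).$$

The function $w$, the densities and $\zeta$ are all of class $C^\infty$. Prescribe the initial data of $w$. Since $e_i\cdot w=0$ on $\operatorname{supp}\mu_i$, we have $\Pi(\zeta)=w^{(q)}$.

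Let $\rho$ be a smooth cutoff with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $z_*(s)=s\rho(s)p$ and $h=z_*^{(q)}$. Expanding the square shows that the difference quotient of $\Pi$ in the direction $h$ is $z_t^{(q)}$, where $z_t$ minimizes

$$\Lambda_t(z)=\tfrac12\|z^{(q)}-h\|_2^2+\frac1t\sum_{i\in I}\int e_i\cdot z\,d\mu_i$$

subject to $w+tz\in D$ and zero initial data. For such $z$, each $e_i\cdot z$ is nonnegative on $\operatorname{supp}\mu_i$.

*First sequence.* Take $t=e^{-1/(5s_k)}$ and

$$z=z_*+Ms_k\,\rho(s/s_{k-1})\,d_0,$$

with a large constant $M$. For large $k$ and $|s|\le5s_k$, we have $z(s)\in K$. For $|s|\ge5s_k$, we have $e^{-1/|s|}/|s|\ge t/(5s_k)$. Now $e_j\cdot W$ has a positive lower bound for each normal $e_j$ of $K$ with $j\notin I$, while $e_i\cdot z_*=0$ for $i\in I$. It follows that $w+tz_*\in K$ on this second range. Thus $z$ is feasible for large $k$, and

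$$\Lambda_t(z)\le C\big(s_ks_{k-1}^{-q}\big)^2+Ce^{1/(5s_k)-1/(4s_k)}\to0.$$

Along this sequence, therefore, $z_t^{(q)}\to h$ strongly.

*Second sequence.* Take $t=e^{-1/(3s_k)}$, and suppose that $z_t^{(q)}\to h$ weakly along a subsequence. Since $q\ge2$, we then have $z_t\to z_*$ in $C^1$. On $[1,2]$ put $\hat z_k(\sigma)=z_t(s_k\sigma)/s_k$, so that $\hat z_k'\to p$ uniformly. Feasibility gives, for every normal $e_j$ of $K$,

$$e_j\cdot\hat z_k\ge-Cs_k^{-1}e^{1/(3s_k)-1/(2s_k)}=-o(1).\tag{5.4}$$

For $i\in I$, the bound $\Lambda_t(z_t)\le\Lambda_t(0)$ gives

$$0\le s_k^2\,e^{1/(12s_k)}\int_1^2\beta_i\;e_i\cdot\hat z_k\,d\sigma\le\tfrac12\|h\|_2^2.$$

Since also $e_i\cdot\hat z_k'\to0$, it follows that $e_i\cdot\hat z_k\to0$ uniformly for $i\in I$. By (5.3) and (5.4), the same is then true of $e_j\cdot\hat z_k$ for every $j\in I'$. Hence $e_j\cdot p=0$ for all $j\in I'$, a contradiction.

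The quotients therefore have no weak limit. The first sequence puts $(h,h)$ in the outer limit of the rescaled graphs. The second, together with nonexpansiveness, excludes it from the inner limit. □

Theorem 5.2 may be compared with the result of Brokate and Christof [**21**] for sweeping processes, where directional differentiability singles out a different class of polyhedra, the non-obtuse ones.

When there are finitely many junction times and all isolated atoms are interior contacts with $w_i''>0$, formula (2.3) reduces to the touch-point terms of Bonnans and Hermant [**7**], [**8**]. Theorems 4.2 and 4.3 cover in addition infinitely many contacts, as in [**11**], degenerate contacts, and contacts at the terminal time. They assert neither convergence of the quotients in $L^\infty$ nor attainment of the infimum $\mathcal V(a)$, and separate terminal constraints have not been treated.
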